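\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary to Theorem 1}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the coverage expansion for a second-order efficient empirical Bayes confidence interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoshimori and Lahiri expanded the coverage probability of a Cox-type empirical Bayes interval in the Fay--Herriot model, with remainder $O(m^{-3/2})$, for a general adjusted residual maximum likelihood (REML) estimator of the model variance. We give a short, self-contained proof of their theorem. The likelihood equation says exactly that the estimation error is a weighted average of independent centered variables plus an adjustment term. One uniform bound on this average locates the estimator and controls its expansion, and the only delicate bias term vanishes because the weights sum to one. No general expansion theorem for likelihood estimators and no formula for products of quadratic forms is needed. The proof covers unequal sampling variances, area specific adjustments, and both generalized and ordinary least squares.
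\end{abstract}

\section{Introduction}

The standard area level model for small area means $\theta_1,\ldots,\theta_m$ is that of Fay and Herriot (1979).

\medskip
\noindent\textit{The Fay--Herriot model.} Independently for $i=1,\ldots,m$:
\begin{description}
\item[Level 1:] $y_i\mid\theta_i\sim N(\theta_i,D_i)$;
\item[Level 2:] $\theta_i\sim N(x_i'\beta,A)$.
\end{description}
The variances $D_i$ and covariates $x_i\in\mathbb R^p$ are known, while $\beta$ and $A$ are not. Coverage always refers to the joint law of $y$ and $\theta$ for fixed $(\beta,A)$.

Given $y$, the mean $\theta_i$ is normal with mean and variance
\[
\hat\theta_i^{\rm B}=(1-B_i)y_i+B_ix_i'\beta,\qquad
\sigma_i^2(A)=\frac{AD_i}{A+D_i},\qquad\text{where } B_i=\frac{D_i}{A+D_i}.
\]
Let $z=\Phi^{-1}(1-\alpha/2)$. The interval $\hat\theta_i^{\rm B}\pm z\sigma_i(A)$ has coverage $1-\alpha$ and is shorter than the direct interval $y_i\pm z\sqrt{D_i}$. Substituting estimates for $\beta$ and $A$, as in Cox (1975), gives an empirical Bayes (EB) interval that is still shorter, but whose coverage is off by a term of order $m^{-1}$. Datta et al.\ (2002) and Diao et al.\ (2014) removed such terms by analytic calibration. Chatterjee, Lahiri and Li (2008) did so by the parametric bootstrap.

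Yoshimori and Lahiri (2014a) kept the form of Cox's interval and changed the estimator of $A$. Their main result, Theorem 1 of their paper, gives the $m^{-1}$ term of the coverage when the estimator maximizes the residual likelihood times a general adjustment factor. The factor can then be chosen to cancel that term.

Their proof expands the conditional coverage and evaluates four moments. It rests on the stochastic expansion theorem of Das, Jiang and Rao (2004), on bias and variance formulas proved in a supplement, and on a long calculation with products of up to three Gaussian quadratic forms. Hirose (2017) treats a wider class of intervals briefly, but relies on the derivation of Diao et al.\ (2014) for the coverage expansion and on Yoshimori and Lahiri (2014b) for the moments. Sen, Hirose and Lahiri (2025) quote the theorem in their study of matching priors. We know of no earlier proof that avoids this machinery.

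Our proof starts from the likelihood equation written as a weighted average. That form is classical as an iteration for computing the estimator [Efron and Morris (1975), Morris (1983)]. For REML it comes from the error contrasts of Patterson and Thompson (1971) and Harville (1974). Rukhin (2014) uses the corresponding diagonal form in the common mean model. The absence of an $m^{-1}$ bias in REML is also known [Datta and Lahiri (2000)], and Kubokawa et al.\ (2021) study it for general weighted estimating equations. Like Yoshimori and Lahiri, we condition on $y$ and apply Taylor's formula. We also borrow the familiar device of leaving out one area; see, for example, Jiang and Lahiri (2001).

What we add is the use of the weighted average for the whole analysis. A bound on it, uniform over the parameter space, replaces the general expansion theorem. A one-line covariance identity replaces the bias and variance calculations. Leaving out one area then makes the products of quadratic forms unnecessary.

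Section 2 fixes notation and assumptions. Section 3 gives the weighted average identity, the theorem and the resulting second-order efficient interval. Section 4 concludes. The theorem is proved in Appendix A from three lemmas, which are proved in Appendix B.

\section{Notation and regularity conditions}

A prime denotes transposition and a superscript $(\nu)$ the $\nu$th derivative. The true model variance is $A$, and $t$ is a candidate value. A function of $t$ written without its argument is evaluated at $t=A$. We use the following symbols:
\begin{itemize}
\item $y=(y_1,\ldots,y_m)'$, $X=(x_1,\ldots,x_m)'$, $r=y-X\beta$ and $q_j=x_j'(X'X)^{-1}x_j$;
\item $D=\diag(D_1,\ldots,D_m)$, $V(t)=tI_m+D$ and $J=[A/2,2A]$;
\item $P(t)=V(t)^{-1}-V(t)^{-1}X\{X'V(t)^{-1}X\}^{-1}X'V(t)^{-1}$;
\item $L_{\rm RE}(t)=|X'V(t)^{-1}X|^{-1/2}|V(t)|^{-1/2}\exp\{-y'P(t)y/2\}$, the residual likelihood;
\item $h_j(t)$, the adjustment factor of area $j$, which is continuous on $[0,\infty)$, positive on $(0,\infty)$ and may depend on $m$;
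\item $\tilde l_j(t)=\log h_j(t)$ and $l_j(t)=\log\{h_j(t)L_{\rm RE}(t)\}$;
\item $\hat A_j$, any measurable maximizer of $h_j(t)L_{\rm RE}(t)$ over $t\ge0$;
\item $\delta_j=\hat A_j-A$, $\hat B_j=D_j/(\hat A_j+D_j)$ and $\hat V=\diag(\hat A_1+D_1,\ldots,\hat A_m+D_m)$;
\item for generalized least squares (GLS), $\tilde\beta=(X'V^{-1}X)^{-1}X'V^{-1}y$ and $\hat\beta=(X'\hat V^{-1}X)^{-1}X'\hat V^{-1}y$;
\item for ordinary least squares (OLS), $\tilde\beta=\hat\beta=(X'X)^{-1}X'y$;
\item $\hat\theta_i^{\rm EB}=(1-\hat B_i)y_i+\hat B_ix_i'\hat\beta$ and $I_i^{\rm Cox}:\ \hat\theta_i^{\rm EB}\pm z\sigma_i(\hat A_i)$;
\item $G$, the event that $\hat A_j\in J$ and $l_j^{(1)}(\hat A_j)=0$ for all $j\le m$.
\end{itemize}
Throughout, $m$ is large. Constants, written $C$ or implied by $O(\cdot)$, do not depend on $m$, $i$, $j$ or $\beta$.

\medskip
\noindent\textit{Regularity conditions.}
\begin{description}
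\item[R1:] Each $\tilde l_j(t)$ is nonrandom and twice continuously differentiable for $t>0$, and

(a) $|\tilde l_j^{(1)}(t)|+|\tilde l_j^{(2)}(t)|\le C$ for $t\in J$;

(b) $\tilde l_j^{(1)}(t)\ge-C$ for $t\le A$, and $\tilde l_j^{(1)}(t)\le C$ for $t\ge A$.
\item[R2:] $X$ has rank $p$.
\item[R3:] $\max_jq_j\le C/m$. In particular, $p=\sum_jq_j$ is bounded.
\item[R4:] $C^{-1}\le D_j\le C$ for all $j$, and $0<A<\infty$.
\item[R5:] $\hat A_j\le C_+m^\lambda$ for all $j$, where $C_+>0$ and $0<\lambda<1$ are fixed. This may be enforced by maximizing over $[0,C_+m^\lambda]$ only.
\end{description}
These follow from the conditions with the same labels in Yoshimori and Lahiri (2014a), which ask for five bounded derivatives, bounded covariates in addition to the leverage bound, and small $\lambda$. Remark 1 explains why the theorem also covers a purely local reading of their derivative bounds.

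\section{The coverage expansion by way of a weighted average}

Replacing $X$ by $X(X'X)^{-1/2}$ reparametrizes $\beta$ and multiplies $L_{\rm RE}(t)$ by a constant. It changes neither the interval nor $q_j$ nor $x_j'\tilde\beta$. We therefore assume $X'X=I_p$, so that $|x_j|^2=q_j\le C/m$.

Put $n=m-p$. Complete $X$ to an orthogonal matrix $(X,K)$ such that $K'DK=\diag(d_1,\ldots,d_n)$ with $d_1\le\cdots\le d_n$. The coordinates $w_k$ of $K'y=K'r$ are independent $N(0,A+d_k)$. Hence the variables
\[
\xi_k=w_k^2-A-d_k
\]
are independent, with mean zero and variance $2(A+d_k)^2$.

Block inversion of $(X,K)'V(t)^{-1}(X,K)$ gives $K'P(t)K=\{K'V(t)K\}^{-1}$ and $|V(t)|\,|X'V(t)^{-1}X|=|K'V(t)K|$. As $P(t)X=0$, we recover the classical formula
\[
\log L_{\rm RE}(t)=-\frac12\sum_{k=1}^n\Bigl\{\log(t+d_k)+\frac{w_k^2}{t+d_k}\Bigr\}.
\]
Define the information, the weights, the weighted average and the adjustment term by
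\[
F(t)=\frac12\sum_{k=1}^n\frac1{(t+d_k)^2},\quad
\pi_k(t)=\frac{(t+d_k)^{-2}}{2F(t)},\quad
M(t)=\sum_{k=1}^n\pi_k(t)\xi_k,\quad
\gamma_j(t)=\frac{\tilde l_j^{(1)}(t)}{F(t)}.
\]
One differentiation gives the exact identity
\begin{equation}\label{score}
l_j^{(1)}(t)=F(t)\{A-t+M(t)+\gamma_j(t)\},\qquad t>0.
\end{equation}
Since the weights sum to one, we also have, for every $t$,
\[
E[M(A)M(t)]=\sum_k\pi_k(t)\,\pi_k(A)\,2(A+d_k)^2=\sum_k\frac{\pi_k(t)}{F(A)}=\frac1{F(A)}.
\]
The right side does not depend on $t$. Evaluating and differentiating at $t=A$, we obtain the last two of the identities
\begin{equation}\label{mom}
E[M]=0,\qquad E[M^2]=1/F,\qquad E[MM^{(1)}]=0.
\end{equation}
From \eqref{score} and \eqref{mom} we derive the theorem of Yoshimori and Lahiri (2014a).

\begin{theorem}
Under \textup{R1--R5}, for both GLS and OLS and uniformly in $i\le m$,
\begin{equation}\label{main}
\Pr\{\theta_i\in I_i^{\rm Cox}\}=1-\alpha+z\phi(z)\frac{a_i+b_i}{m}+O(m^{-3/2}),
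\end{equation}
where
\begin{align*}
a_i&=-\frac{m}{\tr(V^{-2})}\Bigl[\frac{4D_i}{A(A+D_i)^2}+\frac{(1+z^2)D_i^2}{2A^2(A+D_i)^2}\Bigr]
-\frac{mD_i}{A(A+D_i)}\,x_i'\Var(\tilde\beta)x_i,\\
b_i&=\frac{2m}{\tr(V^{-2})}\,\frac{D_i}{A(A+D_i)}\,\tilde l_i^{(1)}(A).
\end{align*}
Under \textup{R1(a)} and \textup{R2--R4} alone, \eqref{main} holds for any nonnegative estimators $\hat A_j$, maximizers or not, for which $\Pr(G^c)=O(m^{-3/2})$.
\end{theorem}

Let $v_j(t)$ be the value of $x_j'\Var(\tilde\beta)x_j$ when the model variance is $t$. Then $a_j+b_j$ vanishes for every value of $A$ exactly when
\begin{equation}\label{adj}
\tilde l_j^{(1)}(t)=\frac2{t+D_j}+\frac{(1+z^2)D_j}{4t(t+D_j)}+\frac12\tr\{V(t)^{-2}\}\,v_j(t).
\end{equation}
This equation defines the adjustment factors of Yoshimori and Lahiri. The second-order efficiency of their interval follows, and R5 is not needed for it.

\begin{corollary}
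Assume \textup{R2--R4} and let the $h_j$ satisfy \eqref{adj}. For large $m$, maximizers $\hat A_j$ over $[0,\infty)$ exist for every $y$. The resulting interval $I_i^{\rm Cox}$ is always shorter than the direct interval and has coverage $1-\alpha+O(m^{-3/2})$.
\end{corollary}

\begin{remark}
Yoshimori and Lahiri do not specify the range of $t$ on which their derivative bounds hold. If it is $(0,\infty)$, then R1 holds and the first assertion of Theorem 1 applies. If the bounds are only local, the estimator must be understood as in their proof, namely as the consistent root supplied by Das, Jiang and Rao (2004). The second assertion covers that root.

Local bounds cannot suffice for a global maximizer. Take $h_j(t)=1/(t+\varepsilon_m)$ on $[0,C_+m^\lambda]$. For fixed $m$, the maximizer and hence the coverage tend to zero as $\varepsilon_m\downarrow0$. So \eqref{main} fails when $\varepsilon_m$ decreases fast enough.
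\end{remark}

\begin{remark}
The bias and variance of the estimator come as by-products. Under R1--R5, \eqref{mom}, \eqref{info} and Lemmas 1 and 2 below give
\[
E[\delta_i]=\frac{2\tilde l_i^{(1)}(A)}{\tr(V^{-2})}+O(m^{-3/2}),\qquad
E[\delta_i^2]=\frac2{\tr(V^{-2})}+O(m^{-3/2}).
\]
Here R5 and Lemma 2(i) make the contribution of $G^c$ negligible.
\end{remark}

\section{Concluding remarks}

The coverage expansion needs only the identities \eqref{score} and \eqref{mom}, one uniform bound and Taylor's formula of order two. Apart from elementary facts, the only result quoted is a standard moment inequality for sums of independent variables. The argument treats the maximizer itself, for all areas at once, and does not require the likelihood to be unimodal. We have not revisited the other results of Yoshimori and Lahiri (2014a), such as the closed forms of their factors and the comparison of GLS and OLS lengths.

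\appendix
\section{Proofs of Theorem 1 and its corollary}

Write $\|U\|_g=(E|U|^g)^{1/g}$. We say that $U=O_L(c_m)$ if $\|U\|_g\le C_gc_m$ for every $g\ge2$. We say that this holds \emph{on $G$} if it holds for $U1_G$. By the Cauchy--Schwarz inequality, these orders multiply.

Let $D_{(1)}\le\cdots\le D_{(m)}$ be the ordered sampling variances. Cauchy interlacing gives $D_{(k)}\le d_k\le D_{(k+p)}$. Hence $C^{-1}\le d_k\le C$ and $|2F-\tr(V^{-2})|\le p/A^2$, so that
\begin{equation}\label{info}
F(t)\asymp\frac m{(1+t)^2}\ \text{ uniformly in }t\ge0,\qquad
\frac1F=\frac2{\tr(V^{-2})}+O(m^{-2}).
\end{equation}

The three lemmas assume R1(a) and R2--R4. Only Lemma 2(i) uses that the $\hat A_j$ are maximizers.

\begin{lemma}
Let $Z=m^{-1/2}+\sum_{\nu=0}^2\sup_{t\ge0}|M^{(\nu)}(t)|$. Then $Z=O_L(m^{-1/2})$.
\end{lemma}

\begin{lemma}
\textup{(i)} Under \textup{R1(b)} and \textup{R5}, $\Pr(G^c)=O(m^{-g})$ for every $g$. Condition \textup{R5} can be omitted if $\tilde l_j^{(1)}(t)\le C/t$ for $t\ge A$.

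\textup{(ii)} On $G$, for all $j$,
\[
|\delta_j|\le CZ,\qquad|\delta_j-M|\le CZ^2,\qquad|\delta_j-M-MM^{(1)}-\gamma_j|\le CZ^3.
\]
\end{lemma}

\begin{lemma}
Let $T=x_i'(\tilde\beta-\beta)$ and $W=Mr_i/(A+D_i)+T$. Then $W=O_L(m^{-1/2})$, and

\textup{(i)} $\hat\theta_i^{\rm EB}-\hat\theta_i^{\rm B}=B_iW+O_L(m^{-1})$ on $G$;

\textup{(ii)} $E[W^2]=\{F\cdot(A+D_i)\}^{-1}+x_i'\Var(\tilde\beta)x_i+O(m^{-3/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem 1]
By Lemma 2(i), it suffices to prove the second assertion. Put $\rho(t)=\sigma_i(t)/\sigma_i(A)$ and $U=(\hat\theta_i^{\rm EB}-\hat\theta_i^{\rm B})/\sigma_i(A)$. The conditional coverage given $y$ is $H(\hat A_i,U)$, where
\[
H(t,u)=\Phi\{u+z\rho(t)\}-\Phi\{u-z\rho(t)\}.
\]
The function $H$ is even in $u$ and has bounded third derivatives on $J\times\mathbb R$. Let $\kappa=D_i/\{A(A+D_i)\}$, which equals $B_i^2/\sigma_i^2(A)$. Then $\rho=1$, $\rho^{(1)}=\kappa/2$ and $\rho^{(2)}=-\kappa/(A+D_i)-\kappa^2/4$. At $(A,0)$ we therefore have $H=1-\alpha$, $H_u=H_{tu}=0$, and
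\[
H_t=z\phi(z)\kappa,\quad H_{tt}=-2z\phi(z)\kappa\eta,\quad H_{uu}=-2z\phi(z),
\qquad\text{with }\eta=\frac1{A+D_i}+\frac{(1+z^2)\kappa}4.
\]
On $G$, Taylor's formula gives
\[
H(\hat A_i,U)=1-\alpha+z\phi(z)\{\kappa\delta_i-\kappa\eta\delta_i^2-U^2\}+O(|\delta_i|^3+|U|^3).
\]
By Lemmas 1, 2(ii) and 3(i), on $G$ this equals $1-\alpha+z\phi(z)\kappa S+O_L(m^{-3/2})$, where
\[
S=M+MM^{(1)}+\gamma_i-\eta M^2-W^2.
\]
The variable $S$ is defined on the whole sample space and is $O_L(m^{-1/2})$. The event $G^c$ is negligible, because $0\le H\le1$ and
\[
E[|S|1_{G^c}]\le\|S\|_3\Pr(G^c)^{2/3}=O(m^{-3/2}).
\]
So the coverage is $1-\alpha+z\phi(z)\kappa E[S]+O(m^{-3/2})$. By \eqref{mom} and Lemma 3(ii),
\[
E[S]=\frac1F\Bigl\{\tilde l_i^{(1)}(A)-\frac2{A+D_i}-\frac{(1+z^2)\kappa}4\Bigr\}-x_i'\Var(\tilde\beta)x_i+O(m^{-3/2}).
\]
Substituting \eqref{info} for $1/F$ gives $\kappa E[S]=(a_i+b_i)/m+O(m^{-3/2})$.
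\end{proof}

\begin{proof}[Proof of the corollary]
For OLS, $v_j(t)=x_j'X'V(t)Xx_j$. For GLS, $v_j(t)=x_j'\{X'V(t)^{-1}X\}^{-1}x_j$. In both cases $0\le v_j(t)\le C(1+t)q_j$ and $0\le v_j^{(1)}(t)\le Cq_j$. By R3 and \eqref{adj}, $0<\tilde l_j^{(1)}(t)\le C/t$ for all $t>0$, and $|\tilde l_j^{(2)}(t)|\le C$ on $J$. Thus R1 holds.

For $t\ge2A$, the braces in \eqref{score} are at most $A+Z-t+Ct/m$. Once $m>C$, this is negative for all large $t$, whatever the value of $y$. Hence a finite maximizer exists, and $\sigma_i(\hat A_i)<\sqrt{D_i}$. Finally, Lemma 2(i) applies without R5, so \eqref{main} holds with $a_i+b_i=0$.
\end{proof}

\section{Proofs of the lemmas}

We use the following form of the Marcinkiewicz--Zygmund inequality; see Whittle (1960). For independent centered variables $\xi_k$, constants $c_k$ and $g\ge2$,
\begin{equation}\label{MZ}
\Bigl\|\sum_kc_k\xi_k\Bigr\|_g\le C_g\Bigl(\sum_kc_k^2\|\xi_k\|_g^2\Bigr)^{1/2},
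\end{equation}
where $C_g$ depends only on $g$. For matrices, $\|\cdot\|$ is the operator norm.

\begin{proof}[Proof of Lemma 1]
Change variable to $s=1/(1+t)$, so that $s(t+d_k)=1-s+sd_k$. Then $n\pi_k(t)$ is $(1-s+sd_k)^{-2}$ divided by the average of these numbers over $k$. For $s\in[0,1]$, the quantity $1-s+sd_k$ lies between $1$ and $d_k$. Hence $n\pi_k(t)$ and its first three derivatives in $s$ are uniformly bounded on $[0,1]$. The $\xi_k$ have uniformly bounded moments of each order, so \eqref{MZ} gives
\[
\sup_{0\le s\le1}\|\partial_s^\nu M(t)\|_g\le C_gm^{-1/2},\qquad\nu=0,1,2,3.
\]
Apply $\sup_{[0,1]}|f|\le\int_0^1(|f|+|\partial_sf|)\,ds$ and Minkowski's inequality to get $\sup_s|\partial_s^\nu M(t)|=O_L(m^{-1/2})$ for $\nu\le2$. Since $\partial_t=-s^2\partial_s$, the same holds for the derivatives in $t$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
(i) Suppose that $Z<A/4$. By R1(b) and \eqref{info}, for large $m$ and all $j$, the braces in \eqref{score} are
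\begin{align*}
&\text{at least }A/4-C/m>0&&\text{for }0<t\le A/2,\\
&\text{at most }-3t/8+Ct^2/m<0&&\text{for }2A\le t\le C_+m^\lambda.
\end{align*}
Every maximizer therefore lies in the interior of $J$ and is a stationary point, so $G$ occurs. If $\tilde l_j^{(1)}(t)\le C/t$, the term $Ct^2/m$ improves to $Ct/m$, and the second line holds for all $t\ge2A$. In either case $\Pr(G^c)\le\Pr(Z\ge A/4)$. This is $O(m^{-g})$ for every $g$, by Lemma 1 and Markov's inequality.

(ii) On $J$ we have $F(t)\asymp m$ and $|F^{(1)}(t)|\le Cm$. So R1(a) gives $|\gamma_j(t)|+|\gamma_j^{(1)}(t)|\le C/m$ there. On $G$, \eqref{score} reads
\[
\delta_j=M(A+\delta_j)+\gamma_j(A+\delta_j).
\]
Using $m^{-1/2}\le Z$, we obtain in turn
\begin{align*}
|\delta_j|&\le Z+C/m\le CZ,\\
|\delta_j-M|&\le Z|\delta_j|+C/m\le CZ^2,\\
|\delta_j-M-M^{(1)}\delta_j-\gamma_j|&\le Z\delta_j^2+C|\delta_j|/m\le CZ^3.
\end{align*}
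By the second line, replacing $M^{(1)}\delta_j$ with $M^{(1)}M$ in the third costs at most $CZ^3$.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $\Omega=V^{-1}$ for GLS and $\Omega=I_m$ for OLS. Then $T=\sum_jc_jr_j$, where $c_j=x_i'(X'\Omega X)^{-1}x_j\Omega_{jj}=O(m^{-1})$ by R3. So $T$ is centered normal with variance $O(m^{-1})$, and both $T$ and $W$ are $O_L(m^{-1/2})$.

(i) Since $B_i-\hat B_i=\hat B_i\delta_i/(A+D_i)$, we have exactly
\[
\hat\theta_i^{\rm EB}-\hat\theta_i^{\rm B}
=\hat B_i\Bigl\{\frac{\delta_ir_i}{A+D_i}+T+x_i'(\hat\beta-\tilde\beta)\Bigr\}.
\]
On $G$, Lemma 2(ii) gives $|\hat B_i-B_i|\le CZ$ and $|\delta_i-M|\le CZ^2$. It remains to show that $x_i'(\hat\beta-\tilde\beta)=O_L(m^{-1})$ on $G$.

For OLS this term is zero. For GLS, let $e=y-X\tilde\beta$. This is a centered normal vector with $\Var(e)\le V$ and $X'V^{-1}e=0$, and
\[
\hat\beta-\tilde\beta=(X'\hat V^{-1}X)^{-1}X'\hat V^{-1}e.
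\]
On $G$ we have $\|(X'\hat V^{-1}X)^{-1}\|\le C$. All the $\delta_j$ share the leading term $M$, so $\hat V^{-1}=V^{-1}-MV^{-2}+\Delta$ with $\|\Delta\|\le CZ^2$. Therefore
\[
|x_i'(\hat\beta-\tilde\beta)|\le Cm^{-1/2}\bigl(Z\,|X'V^{-2}e|+Z^2|e|\bigr).
\]
The normal vector $X'V^{-2}e$ has bounded dimension and bounded covariance, and $|e|=O_L(m^{1/2})$. So the right side is $O_L(m^{-1})$.

(ii) Let $M_0$ and $T_0$ be $M$ and $T$ computed with $r_i$ replaced by zero. The pair $(M_0,T_0)$ is independent of $r_i$. Up to an additive constant, $M=r'Qr$, where $Q=K\diag(\pi_1,\ldots,\pi_n)K'$ and $\|Q\|\le C/m$. In particular, $(Qr)_i$ is centered normal with variance $O(m^{-2})$. Hence
\[
M-M_0=2r_i(Qr)_i-Q_{ii}r_i^2=O_L(m^{-1}),\qquad T-T_0=c_ir_i=O_L(m^{-1}).
\]
Changing an $O_L(m^{-1/2})$ variable by $O_L(m^{-1})$ changes its second moment by $O(m^{-3/2})$. Since $r_i$ has mean zero and variance $A+D_i$, independence gives
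\begin{align*}
E[W^2]&=E\Bigl[\Bigl(\frac{M_0r_i}{A+D_i}+T_0\Bigr)^2\Bigr]+O(m^{-3/2})
=\frac{E[M_0^2]}{A+D_i}+E[T_0^2]+O(m^{-3/2})\\
&=\frac{E[M^2]}{A+D_i}+E[T^2]+O(m^{-3/2}).
\end{align*}
Finally, $E[M^2]=1/F$ by \eqref{mom}, and $E[T^2]=x_i'\Var(\tilde\beta)x_i$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. \emph{Ann. Statist.} \textbf{36} 1221--1245.
\item Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. In \emph{Perspectives in Probability and Statistics} (J. Gani, ed.) 47--55. Academic Press.
\item Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. \emph{Ann. Statist.} \textbf{32} 818--840.
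\item Datta, G. S., Ghosh, M., Smith, D. D. and Lahiri, P. (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. \emph{Scand. J. Stat.} \textbf{29} 139--152.
\item Datta, G. S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. \emph{Statist. Sinica} \textbf{10} 613--627.
\item Diao, L., Smith, D. D., Datta, G. S., Maiti, T. and Opsomer, J. D. (2014). Accurate confidence interval estimation of small area parameters under the Fay--Herriot model. \emph{Scand. J. Stat.} \textbf{41} 497--515.
\item Efron, B. and Morris, C. (1975). Data analysis using Stein's estimator and its generalizations. \emph{J. Amer. Statist. Assoc.} \textbf{70} 311--319.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} \textbf{74} 269--277.
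\item Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. \emph{Biometrika} \textbf{61} 383--385.
\item Hirose, M. Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. \emph{Comput. Statist. Data Anal.} \textbf{116} 67--78. arXiv:1607.04407.
\item Jiang, J. and Lahiri, P. (2001). Empirical best prediction for small area inference with binary data. \emph{Ann. Inst. Statist. Math.} \textbf{53} 217--243.
\item Kubokawa, T., Sugasawa, S., Tamae, H. and Chaudhuri, S. (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.
\item Morris, C. N. (1983). Parametric empirical Bayes inference: Theory and applications. \emph{J. Amer. Statist. Assoc.} \textbf{78} 47--55.
\item Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. \emph{Biometrika} \textbf{58} 545--554.
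\item Rukhin, A. L. (2014). Restricted likelihood representation and decision-theoretic aspects of meta-analysis. \emph{Bernoulli} \textbf{20} 1979--1998. arXiv:1311.3969.
\item Sen, A., Hirose, M. Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} \textbf{5} 302--305.
\item Yoshimori, M. and Lahiri, P. (2014a). A second-order efficient empirical Bayes confidence interval. \emph{Ann. Statist.} \textbf{42} 1233--1261. arXiv:1407.0158.
\item Yoshimori, M. and Lahiri, P. (2014b). A new adjusted maximum likelihood method for the Fay--Herriot small area model. \emph{J. Multivariate Anal.} \textbf{124} 281--294.
\end{list}

\end{document}
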